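\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cX}{\mathcal X}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\numberwithin{equation}{section}

\title{\textbf{Sharp learning rates for support vector machines and quantile regression in additive models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Support vector machines (SVMs) with additive kernels are a standard tool for fitting additive models. Christmann and Zhou proved learning rates for them under a source condition, a covering number condition and a variance-expectation bound. This paper determines the exact exponent under the same conditions. It has three regimes, it always exceeds their best exponent, and no choice of the regularization parameter improves it. For quantile regression we also track the number $s$ of components, with arbitrary dependence among the inputs. If the components of the quantile function lie in the kernel spaces, the SVM is minimax optimal among all additive estimators, jointly in $s$ and the sample size $n$, up to logarithmic factors. The rate contains a term $s^{3/2}/n$ which no additive estimator can avoid, although non-additive estimators can.
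\end{abstract}

\section{Introduction}

Additive models are used because a fitted function can be inspected one component at a time, and because the exponent of the learning rate does not deteriorate with the number of components \cite{Stone}. SVMs with an additive kernel and a Lipschitz continuous loss fit such models in a robust way \cite{CH}. Christmann and Zhou \cite{CZ} proved learning rates for these estimators, with quantile regression as the main application.

Faster rates are known for SVMs whose output is clipped to a bounded interval \cite{SCbook,SC2}. However, a clipped additive function is in general not additive. Without clipping, the oracle inequality of Steinwart, Hush and Scovel \cite{SHS} is the strongest tool we know for the kind of variance bound used in \cite{CZ}. This leaves two questions. What is the true rate of the unclipped SVM under the assumptions of \cite{CZ}? And how much accuracy is lost by insisting on an additive output? We answer the first question in general and the second for quantile regression.

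We use the framework of \cite{CZ}. The input space $\cX=\cX_1\times\dots\times\cX_s$ is a product of complete separable metric spaces, and $\mathcal Y\subset\R$ is closed. A sample $z_i=(x_i,y_i)$, $i=1,\dots,n$, with $n\ge3$ is drawn independently from a distribution $P$ on $\cX\times\mathcal Y$. Its empirical measure is $P_n$, and we write $Pg=\int g\,dP$. The loss $L:\cX\times\mathcal Y\times\R\to[0,\infty)$ is measurable with $L(x,y,y)=0$. In its last argument it is convex and Lipschitz continuous with constant $|L|_1$.

Let $k_j$ be a Mercer kernel on $\cX_j$ with reproducing kernel Hilbert space (RKHS) $H_j$, and let $H_j\subset\cF_j\subset L_1(P_{\cX_j})$. The additive model is $\cF=\cF_1+\dots+\cF_s$. The kernel $k=k_1+\dots+k_s$ has the RKHS $H=H_1+\dots+H_s$ with
\[
\|f\|_H^2=\min\Bigl\{\sum_j\|f_j\|_{H_j}^2: f=f_1+\dots+f_s\Bigr\}.
\]
We put $B_R=\{f\in H:\|f\|_H\le R\}$. The shifted risk and the SVM are
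\[
\mathcal R_P(f)=\int\bigl(L(x,y,f(x))-L(x,y,0)\bigr)dP,\qquad
\hat f_\lambda=\arg\min_{f\in H}\bigl\{\mathcal R_{P_n}(f)+\lambda\|f\|_H^2\bigr\}.
\]
With $f^*$ a minimizer of $\mathcal R_P$ over $\cF$, the excess risk is $\cE(f)=\mathcal R_P(f)-\mathcal R_P(f^*)$. An estimator is called \emph{additive} if its output always has the form $\sum_j\hat f_j(x_j)$, with arbitrary measurable real functions $\hat f_j$.

The following example illustrates our results for a growing number of components.

\begin{example}\label{ex}
Let every $k_j$ be the same Gaussian kernel on $[0,1]$. Consider quantile regression with $|y|\le3$ and with quantile function $f^*=\sum_jf_j^*$, where $\|f^*_j\|_{H_j}\le1$ and $|f^*|\le1$ almost surely. Assume that, within distance $2$ of $f^*(x)$, the conditional density of $y$ is at least a fixed, sufficiently small constant. Let $s=s(n)$. The worst-case expected excess risk of a suitably tuned SVM tends to zero if $s^{3/2}(\log n)^3/n\to0$. That of an additive estimator, of whatever kind, can tend to zero only if $s^{3/2}/n\to0$.
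\end{example}

Section \ref{S2} states the upper and lower bounds. Section \ref{S3} compares them with earlier rates. All proofs are in Section \ref{S4}.

\section{Main results on learning rates}\label{S2}

The rates depend on a smoothness index $r$, a capacity index $\zeta$ and a noise index. Assumptions \ref{A1} to \ref{A3} below are those of \cite{CZ}. We state their constants per component, so that the role of $s$ is visible. We use the abbreviations
\[
\rho=\frac{1-2r}{2r},\qquad \omega=\max\{1-\zeta,0\},\qquad \gamma=\zeta+\omega=\max\{1,\zeta\}.
\]

\subsection{Approximation error in the additive model}

The approximation error is $\cD(\lambda)=\inf_{f\in H}\{\cE(f)+\lambda\|f\|_H^2\}$. Let $L_{k_j}$ be the integral operator of $k_j$ on $L_2(P_{\cX_j})$.

\begin{assumption}\label{A1}
We have $f^*\in L_\infty(P_\cX)$ and $f^*=f_1^*+\dots+f_s^*$. For some $r\in(0,\frac12]$, $G>0$ and all $j$, there holds $f_j^*=L_{k_j}^rg_j^*$ with $\|g_j^*\|_{L_2(P_{\cX_j})}\le G$.
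\end{assumption}

The next bound is routine spectral calculus, compare \cite{SZ}. We record it because \cite[Thm.~1]{CZ} has the smaller exponent $r$.

\begin{theorem}\label{Tapp}
Under Assumption \ref{A1}, $\cD(\lambda)\le s(|L|_1G+G^2)\lambda^{r/(1-r)}$ for all $\lambda>0$.
\end{theorem}

\subsection{Bounds for covering numbers in the additive model}

For a tuple $\mathbf x$ of $m$ points, let $\cN_{2,\mathbf x}$ and $\cN_{\infty,\mathbf x}$ denote covering numbers in the seminorms $(\frac1m\sum_if(x_i)^2)^{1/2}$ and $\max_i|f(x_i)|$.

\begin{assumption}\label{A2}
There are $\kappa,c_\zeta>0$ and $\zeta\in(0,2)$ such that, for every $j$, we have $k_j\le\kappa^2$ and
\[
\log\cN_{2,\mathbf x}(\{f\in H_j:\|f\|_{H_j}\le1\},\epsilon)\le c_\zeta\epsilon^{-\zeta}
\]
for all $\epsilon>0$ and all finite tuples $\mathbf x$ in $\cX_j$.
\end{assumption}

\begin{theorem}\label{Tcov}
Under Assumption \ref{A2} there is $C=C(\kappa,c_\zeta,\zeta)$ such that, for all $\xi\in[\zeta,2]$, $R,\epsilon>0$ and $\mathbf x\in\cX^m$,
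\[
\log\cN_{2,\mathbf x}(B_R,\epsilon)\le Cs\Bigl(\frac R\epsilon\Bigr)^\xi,\qquad
\log\cN_{\infty,\mathbf x}(B_R,\epsilon)\le Cs\log(4m)\Bigl(\frac R\epsilon\Bigr)^\xi.
\]
\end{theorem}

The first bound replaces the factor $s^{1+\zeta}$ of \cite[Thm.~2]{CZ} by $s$. The second is our substitute for clipping. It shows that the sets on which functions of $B_R$ are large form a small family.

\subsection{Learning rates for quantile regression}

In this subsection $0<\tau<1$, and $L(x,y,t)=\max\{\tau(y-t),(1-\tau)(t-y)\}$ is the pinball loss. We suppose that the additive model is valid, that is, $f^*(x)$ is a $\tau$-quantile of $Q_x=P(\cdot|x)$. The following noise condition is the one used in \cite{CZ}; see also \cite{SC2}.

\begin{definition}
Let $p\in(0,\infty]$. The distribution $P$ has a $\tau$-quantile of $p$-average type $2$ if there is $b:\cX\to(0,1]$ with $1/b\in L_p(P_\cX)$ such that, for almost all $x$ and all $u\in[0,2]$,
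\[
Q_x\bigl((f^*(x)-u,f^*(x))\bigr)\ge b(x)u,\qquad Q_x\bigl((f^*(x),f^*(x)+u)\bigr)\ge b(x)u.
\]
\end{definition}

In place of bounded outputs we only require constants $M_0,c_0>0$ such that, almost surely,
\begin{equation}\label{tight}
Q_x\bigl((-\infty,f^*(x)+M_0]\bigr)\ge\tau+c_0,\qquad Q_x\bigl([f^*(x)-M_0,\infty)\bigr)\ge1-\tau+c_0.
\end{equation}
This holds if $y$ is bounded, and it also holds if $p=\infty$. It requires no moment of $y$. Put
\[
q_p=1+\max\Bigl\{\frac\zeta2,\frac1{p+1}\Bigr\}.
\]

\begin{theorem}\label{Tq}
Let Assumptions \ref{A1} and \ref{A2} and condition \eqref{tight} hold, and let $P$ have a $\tau$-quantile of $p$-average type $2$. Suppose that
\begin{equation}\label{eta0}
\eta_0=\max\Biggl\{\Bigl(\frac{s^{1+\zeta(\rho+1/2)}}n\Bigr)^{\frac1{q_p+\zeta\rho}},\
\Bigl(\frac{s^{1+\gamma(\rho+1/2)}(\log n)^3}n\Bigr)^{\frac1{1+\gamma\rho}}\Biggr\}\le1,
\end{equation}
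and take $\lambda=(\eta_0/s)^{(1-r)/r}$. If $(p+1)\zeta\ne2$, then for every $0<\delta<1$, with confidence at least $1-\delta$,
\[
\cE(\hat f_\lambda)\le\widetilde C\Bigl(\log\frac2\delta\Bigr)^2\eta_0.
\]
If $(p+1)\zeta=2$, this holds with an additional factor $(\log n)^2$. The constant $\widetilde C$ depends only on $G$, $\kappa$, $c_\zeta$, $\zeta$, $p$, $M_0$, $c_0$ and upper bounds for $\|f^*\|_{L_\infty(P_\cX)}$ and $\|1/b\|_{L_p(P_\cX)}$. In particular it does not depend on $s$.
\end{theorem}

For $r=\frac12$ the rate is
\begin{equation}\label{half}
\eta_0=\max\Bigl\{\Bigl(\frac{s^{1+\zeta/2}}n\Bigr)^{\min\{\frac2{2+\zeta},\frac{p+1}{p+2}\}},\ \frac{s^{1+\gamma/2}(\log n)^3}n\Bigr\}.
\end{equation}
To show that it is optimal, let each $H_j$ be the Sobolev space $W^{1/\zeta}[0,1]$, which satisfies Assumption \ref{A2} \cite{ET}. Put $b_0=\min\{\tau,1-\tau\}/8$. Let $\mathcal P_s$ consist of the distributions on $[0,1]^s\times[-3,3]$ with the following two properties. They have a $\tau$-quantile of $p$-average type $2$ with $\|1/b\|_{L_p}\le2^{1/p}/b_0$. Their quantile function is $f^*=\sum_jf_j^*$, with $\|f_j^*\|_{H_j}\le1$ and $|f^*|\le1$ almost surely.

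\begin{theorem}\label{Tqlow}
There is $c=c(\tau,p,\zeta)>0$ such that, for all $n$ and $s$, every additive estimator $\hat f$ satisfies
\[
\sup_{P\in\mathcal P_s}\E\,\cE(\hat f)\ge c\min\Bigl\{1,\ \Bigl(\frac{s^{1+\zeta/2}}n\Bigr)^{1/q_p}+\frac{s^{3/2}}n\Bigr\}.
\]
Without the term $s^{3/2}/n$, the bound holds for all estimators.
\end{theorem}

Theorem \ref{Tq} applies uniformly on $\mathcal P_s$, and it can be integrated over $\delta$. Hence, under \eqref{eta0}, the SVM is minimax optimal among additive estimators up to logarithmic factors. If the first term in \eqref{half} dominates and $(p+1)\zeta\ne2$, it is optimal among all estimators up to a constant.

\subsection{General learning rates}

We return to a general loss. Now $f^*$ need not be a Bayes decision function.

\begin{assumption}\label{A3}
There are $\theta\in[0,1]$ and $c_\theta>0$ such that, for all $f\in\cF$,
\[
\int\bigl(L(x,y,f(x))-L(x,y,f^*(x))\bigr)^2dP\le c_\theta(1+\|f\|_\infty)^{2-\theta}\cE(f)^\theta.
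\]
\end{assumption}

Put $q=2-\theta+\theta\zeta/2$ and, for $\beta>0$,
\[
\alpha_1=\frac2q-\beta,\qquad
\alpha_2=\frac{2-(\zeta+(2-\theta)\omega)\beta}{4-\zeta-(2+\theta)\omega},\qquad
\alpha_3=\frac{2-\gamma\beta}{4-\gamma},
\]
\begin{equation}\label{alpha}
\alpha(r,\beta,\theta,\zeta)=\min\Bigl\{\frac{r\beta}{1-r},\ \max\{\alpha_1,\alpha_2,\alpha_3\}\Bigr\}.
\end{equation}
The next result has the same hypotheses and the same estimator as the main theorem \cite[Thm.~4]{CZ}.

\begin{theorem}\label{Tmain}
Let Assumptions \ref{A1} to \ref{A3} hold, and let $L(x,y,0)\le|L|_0$ almost surely. Take $\lambda=n^{-\beta}$, where $\alpha=\alpha(r,\beta,\theta,\zeta)>0$. For every $0<\delta<1$, with confidence at least $1-\delta$,
\[
\cE(\hat f_\lambda)\le\widetilde C\Bigl(\log\frac2\delta\Bigr)^2(\log n)^\nu\,n^{-\alpha}.
\]
Here $\widetilde C$ does not depend on $n$ or $\delta$. We may take $\nu=0$ if $\alpha\le\alpha_1$, and $\nu=16/(2-\gamma)$ otherwise.
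\end{theorem}

The first entry in \eqref{alpha} increases in $\beta$ and the second decreases. Equating them shows that the largest exponent is
\begin{equation}\label{astar}
\alpha_*=\begin{cases}
\dfrac{4r}{4-2\theta+\zeta\theta},& r\ge\frac{2-\theta}4,\\[3mm]
\dfrac{2r}{4r+(1-2r)\zeta+(2-\theta-4r)\omega},&\frac{1-\theta}2\le r\le\frac{2-\theta}4,\\[3mm]
\dfrac{2r}{4r+(1-2r)\gamma},& r\le\frac{1-\theta}2.
\end{cases}
\end{equation}
It is attained at $\beta_*=(1-r)\alpha_*/r$. None of these exponents can be improved, even if $\widetilde C$ may depend on $P$ in an arbitrary way.

\begin{theorem}\label{Tlow}
Let $s\ge1$, $r\in(0,\frac12]$, $\theta\in[0,1]$, $\zeta\in(0,2)$ and $\beta>0$ be given, with $\alpha=\alpha(r,\beta,\theta,\zeta)>0$. There are a loss, kernels, a model $\cF$ and a single distribution $P$ satisfying the hypotheses of Theorem \ref{Tmain}, and a number $\nu'$, with the following property. For infinitely many $n$, with probability at least $1/100$,
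\[
\cE(\hat f_\lambda)\ge(\log n)^{-\nu'}n^{-\alpha}\qquad\text{for }\lambda=n^{-\beta}.
\]
If $\beta=\beta_*$, then on the same event the inequality holds for all $\lambda>0$ simultaneously.
\end{theorem}

\section{Comparison of learning rates}\label{S3}

We first compare the general rates, then the rates for quantile regression with fixed $s$, and finally the dependence on $s$.

\begin{remark}
The exponent in \cite[Thm.~4]{CZ} is a minimum of five terms, two of which are $r\beta$ and $\alpha_1$. It therefore never exceeds \eqref{alpha}, and it is at most $2r/((1+r)q)$ for every $\beta$. Since $\alpha_*\ge2r/q$, the best rate is improved for all $r$, $\theta$ and $\zeta$.

The closest earlier result is \cite[Thm.~2.1]{SHS}, stated for the case that $f^*$ is a Bayes function. For a Lipschitz loss it gives a bound of order $\cD(\lambda)+\lambda+\lambda^{-1}n^{-2/q}$. Combined with Theorem \ref{Tapp}, this yields the branch $\alpha_1$ and the exponent $2r/q$. We claim no novelty for that branch of the upper bound. The branches $\alpha_2,\alpha_3$ for the unclipped SVM, and the lower bound in all regimes, are new to our knowledge. We have $\alpha_*>2r/q$ exactly when $r<(2-\theta)/4$. Table \ref{tab} gives some values. Other analyses of Lipschitz losses without clipping, such as \cite{ACL,Chinot}, work with a risk minimizer inside the RKHS.
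\end{remark}

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}
\hline\hline
$r$&$\theta$&$\zeta$&\cite{CZ}, at most&\cite{SHS} with Thm.~\ref{Tapp}&exact value $\alpha_*$\\
\hline
0.5&1&1&0.444&0.667&0.667\\
0.3&0.5&0.5&0.284&0.369&0.387\\
0.25&0.5&1&0.229&0.286&0.333\\
0.1&0.1&1&0.093&0.103&0.167\\
\hline\hline
\end{tabular}
\caption{\label{tab}Exponents for the unclipped SVM with the best choice of $\beta$, rounded to three decimals.}
\end{table}

\begin{remark}
For quantile regression with $C^\infty$ kernels and $r=\frac12$, \cite[Thm.~3]{CZ} gives the rate $n^{\epsilon-2(p+1)/(3(p+2))}$. There Assumption \ref{A2} is used with arbitrarily small $\zeta$, see \cite{Zhou}. For $p<\infty$, Theorem \ref{Tq} then gives $n^{-(p+1)/(p+2)}$, with neither an $\epsilon$ nor a logarithm.

For general $r$ and $\zeta$, the rate of Steinwart and Christmann \cite{SC2} for the \emph{clipped} SVM, combined with Theorem \ref{Tapp}, has the exponent $\min\{1/(q+\zeta\rho),2r\}$, where $\theta=p/(p+1)$. See \cite{SLS} for recent oracle inequalities that cover further algorithms. For fixed $s$, Theorem \ref{Tq} has the exponent $\min\{1/(q_p+\zeta\rho),2r\}$ without clipping. We have $q_p<q$ for all $p<\infty$, and $q_\infty=q$. Note that \cite{SC2} needs only an eigenvalue condition, which is weaker than Assumption \ref{A2}.
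\end{remark}

\begin{remark}
Earlier fast rates with a growing number of components typically restrict the dependence among the inputs. They use a product design \cite{RWY}, incoherence \cite{Suzuki}, a restricted eigenvalue condition \cite{Lv}, or two-sided bounds on the joint density \cite{FGL}. Theorem \ref{Tq} needs no such condition.

On $\mathcal P_s$ with $p=\infty$, inserting Theorem \ref{Tcov} into \cite[Thm.~7.23]{SCbook} bounds the expected excess risk of the clipped SVM by $C(\lambda s+s\lambda^{-\zeta/2}/n+1/n)$. For the best $\lambda$ this is $Csn^{-2/(2+\zeta)}$. So if $\zeta<1$ and $s^{1+\zeta/2}\ll n\le s^{3/2}$, the clipped SVM is uniformly consistent and no additive estimator is. Gaps between linear and non-linear predictors are known for the squared loss \cite{Shamir,VZ}. In particular, Va\v skevi\v cius and Zhivotovskiy \cite{VZ} found a term $d^{3/2}/n$ for constrained least squares in $\R^d$. That term concerns one estimator, whereas Theorem \ref{Tqlow} covers every additive estimator.
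\end{remark}

The optimality statements have the following scope. Theorem \ref{Tlow} is a lower bound for the SVM, in the worst case over the losses and kernels admitted in \cite{CZ}; it is not a minimax bound. Theorem \ref{Tq} is shown to be minimax optimal only for $r=\frac12$. We have not optimized the logarithmic factors.

\section{Proofs}\label{S4}

The letters $C,c$ denote positive constants with the dependence allowed in the statement being proved. We put
\[
g_f(x,y)=L(x,y,f(x))-L(x,y,f^*(x)),\qquad \ell=\log\frac2\delta,
\]
so that $Pg_f=\cE(f)\ge0$ for $f\in H$. For a function class $\cU$ let $\cS(\cU)=\E\sup_{u\in\cU}|Pu-P_nu|$. Since $H$ is separable, we may take suprema over countable dense subsets. Bounds on $g_f$ are meant almost surely. Symmetrization, contraction and Dudley's entropy bound are used as in \cite{LT}.

\subsection{Localization and the approximation error}

We localize the risk and the norm together, an idea taken from \cite{SHS}.

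\begin{lemma}\label{Lloc}
There is a universal $c_*>0$ with the following property. Let $\eta>2\cD(\lambda)$ and
\begin{equation}\label{G}
\cG=\{g_f:f\in H,\ \cE(f)+\lambda\|f\|_H^2\le\eta\}.
\end{equation}
Suppose that $|g|\le B$ and $Pg^2\le\sigma^2$ for all $g\in\cG$, and that
\begin{equation}\label{crit}
\cS(\cG)+\sigma\sqrt{\ell/n}+B\ell/n\le c_*\eta.
\end{equation}
Then $\cE(\hat f_\lambda)\le\eta$ with confidence at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $Z=\sup_\cG|Pg-P_ng|$. By Talagrand's inequality \cite{Bousquet}, with confidence $1-\delta$ the variable $Z$ is at most a universal multiple of the left side of \eqref{crit}. So $Z\le\eta/4$ on this event if $c_*$ is small. Let $\Phi(f)=Pg_f+\lambda\|f\|_H^2$, let $\Phi_n$ be its empirical version, and choose $f_0$ with $\Phi(f_0)<\eta/2$. If $\Phi(\hat f_\lambda)>\eta$, then some $f$ on the segment from $f_0$ to $\hat f_\lambda$ has $\Phi(f)=\eta$. Convexity gives $\Phi_n(f)\le\Phi_n(f_0)$. Hence $\eta/2<\Phi(f)-\Phi(f_0)\le2Z$, which is impossible on our event.
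\end{proof}

\begin{proof}[Proof of Theorem \ref{Tapp}]
Put $\mu=\lambda^{1/(1-r)}$. Let $f_j\in H_j$ be the projection of $f_j^*$ onto the eigenfunctions of $L_{k_j}$ with eigenvalue at least $\mu$. Then $\|f_j-f_j^*\|_{L_2}\le G\mu^r$ and $\lambda\|f_j\|_{H_j}^2\le\lambda G^2\mu^{2r-1}=G^2\mu^r$. For $f=\sum_jf_j$ we have $\cE(f)\le|L|_1\sum_j\|f_j-f_j^*\|_{L_2}$ and $\|f\|_H^2\le\sum_j\|f_j\|_{H_j}^2$. The claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{Tcov}}

For a kernel $k$ and a probability measure $\mu=\sum_i\mu_i\delta_{x_i}$ with finite support, let $K_\mu$ be the matrix with entries $\sqrt{\mu_i\mu_l}\,k(x_i,x_l)$. Define
\[
\Lambda_k(u)=\sup_\mu\log\det(I+u^{-2}K_\mu),\qquad u>0.
\]
Positive semidefinite matrices satisfy $\det(I+A+A')\le\det(I+A)\det(I+A')$. Therefore
\begin{equation}\label{sub}
\Lambda_{k+k'}\le\Lambda_k+\Lambda_{k'}.
\end{equation}
The next lemma combines the link between entropy and Gaussian measures of small balls \cite{KL} with the optimal design argument of Kiefer and Wolfowitz \cite{KW}.

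\begin{lemma}\label{Ldet}
For $\mathbf x\in\cX^m$ and $u>0$, both $\log\cN_{2,\mathbf x}(B_1,3u)$ and $\log\cN_{\infty,\mathbf x}(B_1,3u\sqrt{\log(4m)})$ are at most $2\Lambda_k(u)+2$.
\end{lemma}

\begin{proof}
We may assume $0<\Lambda:=\Lambda_k(u)<\infty$. By projection we may work in the span of the functions $\phi_i=k(x_i,\cdot)$. For weights $\mu$ put $T=\sum_i\mu_i\phi_i\otimes\phi_i$ and $h_i=\langle(u^2I+T)^{-1}\phi_i,\phi_i\rangle$. The operator $T$ has the same nonzero eigenvalues as $K_\mu$. Since $z/(1+z)\le\log(1+z)$, we get
\[
\sum_i\mu_ih_i=\operatorname{tr}\,T(u^2I+T)^{-1}\le\Lambda.
\]
Let $Y$ be a centered Gaussian function with covariance $\Lambda^{-1}(I+u^{-2}T)^{-1}$. Then $\E Y(x_i)^2=u^2h_i/\Lambda$.

For the first bound take $\mu$ uniform. By Markov's inequality, the empirical $\ell_2$-seminorm of $Y$ is at most $\epsilon=\sqrt2u$ with probability at least $\frac12$.

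For the second bound let $\mu$ maximize $\log\det(I+u^{-2}T)$. The derivative in the direction $\delta_{x_i}-\mu$ is $h_i-\sum_l\mu_lh_l\le0$. So $h_i\le\Lambda$ for every $i$. By a union bound, $\max_i|Y(x_i)|\le\epsilon=u\sqrt{2\log(4m)}$ with probability at least $\frac12$.

In either case let $\Pi=N(0,\Lambda^{-1}I)$ and $f\in B_1$. The Kullback--Leibler divergence of the law of $f+Y$ from $\Pi$ is at most
\[
\tfrac12\bigl(\Lambda\|f\|_H^2+\log\det(I+u^{-2}T)\bigr)\le\Lambda.
\]
Let $A_f$ be the closed $\epsilon$-ball around $f$ in the respective seminorm. The data processing inequality gives $\Lambda\ge\frac12\log(1/\Pi(A_f))-\log2$, that is, $\Pi(A_f)\ge e^{-2\Lambda}/4$. A subset of $B_1$ with mutual distances greater than $2\epsilon$ has disjoint balls, so it has at most $4e^{2\Lambda}$ elements. A maximal such subset is a $2\epsilon$-cover.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tcov}]
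Let $\mu$ be an empirical measure on $\cX_j$, and let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $K_\mu$ for the kernel $k_j$. In $L_2(\mu)$, the unit ball of $H_j$ is an ellipsoid with semi-axes $\sqrt{\lambda_i}$. Comparing volumes along its first $i$ axes shows that at least $e^i$ balls of radius $\sqrt{\lambda_i}/e$ are needed to cover it. Hence $\lambda_i\le e^2(c_\zeta/i)^{2/\zeta}$. By continuity this holds for all finitely supported $\mu$. Consequently
\[
\Lambda_{k_j}(u)\le\int_0^\infty\log(1+Cu^{-2}z^{-2/\zeta})\,dz\le Cu^{-\zeta}.
\]
The trace gives $\Lambda_{k_j}(u)\le\kappa^2u^{-2}$ as well. By \eqref{sub}, $\Lambda_k(u)\le Csu^{-\xi}$ for all $\xi\in[\zeta,2]$. Now apply Lemma \ref{Ldet} and rescale by $R$. If $\epsilon\ge\kappa\sqrt sR$, one ball suffices. Otherwise $s(R/\epsilon)^\xi\ge c$, which absorbs the additive constant $2$.
\end{proof}

\subsection{Sample error estimates}

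The first estimate is a local maximal inequality of a known type \cite{GK}. We need a version with a random scale $\hat m$.

\begin{lemma}\label{Lch}
Let $\cU$ be a class of functions bounded by $1$, and let $\xi\in(0,2)$, $A\ge1$ and $m,v>0$. Suppose that $Pu^2\le vm$ on $\cU$. Suppose also that a random variable $\hat m$ with $\E\hat m\le m$ satisfies, on the sample $\mathbf z$,
\[
\sup_\cU P_nu^2\le\hat m,\qquad\log\cN_{2,\mathbf z}(\cU,\epsilon\sqrt{\hat m})\le A\epsilon^{-\xi}\quad(0<\epsilon\le1).
\]
Then $\cS(\cU)\le C_\xi\bigl(\sqrt{Am/n}\;v^{1/2-\xi/4}+Av^{-\xi/2}/n\bigr)$.
\end{lemma}

\begin{proof}
Let $\varrho=\E\sup_\cU|\frac1n\sum_i\varepsilon_iu(z_i)|$ with independent random signs $\varepsilon_i$, and let $\hat\sigma^2=\sup_\cU P_nu^2$. Symmetrization and contraction give $\cS(\cU)\le2\varrho$ and $\E\hat\sigma^2\le vm+8\varrho$. Dudley's entropy integral over $(0,\hat\sigma)$ and Jensen's inequality give
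\[
\varrho\le C\sqrt{A/n}\;\E\bigl[\hat m^{\xi/4}\hat\sigma^{1-\xi/2}\bigr]\le C\sqrt{A/n}\;m^{\xi/4}(vm+8\varrho)^{1/2-\xi/4}.
\]
If $\varrho\le vm$, this yields the first term. Otherwise $m<\varrho/v$, so $\varrho\le C\sqrt{A\varrho/n}\,v^{-\xi/4}$, which yields the second.
\end{proof}

The main step is to treat the large values of $g_f$ one dyadic level at a time. Write $[g]_t=\max\{-t,\min\{g,t\}\}$. This truncation is used only in the analysis.

\begin{prop}\label{P}
Let Assumptions \ref{A1} and \ref{A2} hold, let $R,M\ge1$, and let $\cG\subset\{g_f:f\in B_R\}$. Put $C_0=|L|_1(\kappa+\|f^*\|_{L_\infty(P_\cX)})$, so that $|g|\le C_0\sqrt sR$ on $\cG$. For $t$ in $\mathcal T=\{M,2M,4M,\dots\}\cap(0,C_0\sqrt sR]$ define
\[
m_t=\sup_\cG P(|g|>t/2),\qquad d_t=s\log n\cdot\min\{(R/t)^\zeta,(R/t)^{1+\zeta/2}\}.
\]
Then, with $C$ independent of $s$, $n$, $R$ and $M$,
\begin{equation}\label{layers}
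\cS(\cG)\le\cS([\cG]_M)+C\sum_{t\in\mathcal T}t\sqrt{\frac{m_td_t}n}+\frac{C\Gamma}n,
\end{equation}
where
\begin{equation}\label{Gamma}
\Gamma:=\Bigl(\sum_{t\in\mathcal T}\sqrt{td_t}\Bigr)^2\le CsR^\gamma\log n\,\log^2(2R).
\end{equation}
\end{prop}

\begin{proof}
Fix $t\in\mathcal T$. Let $\xi=\zeta$ if $t\le R$, and $\xi=1+\zeta/2$ otherwise. We have $d_t\ge c$, because $t\le C_0\sqrt sR$ and $\xi<2$. By Theorem \ref{Tcov}, every tuple $\mathbf z$ of at most $2n$ points satisfies
\begin{equation}\label{supcov}
\log\cN_{\infty,\mathbf z}(\cG,\epsilon t)\le Cd_t\epsilon^{-\xi},\qquad\epsilon>0.
\end{equation}

We first show, by a margin argument as in \cite{Bartlett}, that $\hat m=\sup_\cG P_n(|g|>t)$ satisfies
\begin{equation}\label{mhat}
\E\hat m\le2m_t+Cd_t/n.
\end{equation}
Let $P_n'$ be the empirical measure of an independent sample $(z_i')$. By Jensen's inequality,
\[
\E\hat m-2m_t\le\E\sup_\cG\bigl\{P_n(|g|>t)-2P_n'(|g|>t/2)\bigr\}.
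\]
Condition on the unordered pairs $\{z_i,z_i'\}$, and take a $t/4$-cover of $\cG$ on these points as in \eqref{supcov}. If $g'$ is a center within $t/4$ of $g$, then $h=\one\{|g'|>3t/4\}$ lies between $\one\{|g|>t\}$ and $\one\{|g|>t/2\}$. Hence the supremum is at most $\frac1n\max_h\sum_i(h(z_i)-2h(z_i'))$, where $h$ ranges over at most $e^{Cd_t}$ functions. For fixed $h$ the summands are conditionally independent. Each is either a nonpositive constant or uniform on $\{1,-2\}$. Since $e^{1/3}+e^{-2/3}<2$, their sum $S_h$ has $\E e^{S_h/3}\le1$. So $\E\max_hS_h\le3Cd_t$, which proves \eqref{mhat}.

Now let $\cU_t=\{([g]_{2t}-[g]_t)/t:g\in\cG\}$. Its elements are bounded by $1$, vanish where $|g|\le t$, and are $1/t$-Lipschitz functions of $g$. Two elements $u,u'$ arising from $g,g'$ therefore satisfy
\[
P_n(u-u')^2\le2\hat m\max_i|g(z_i)-g'(z_i)|^2/t^2.
\]
By \eqref{supcov} and \eqref{mhat}, Lemma \ref{Lch} applies with $A=Cd_t$, $m=2m_t+Cd_t/n$ and $v=1$. It gives $\cS(\cU_t)\le C(\sqrt{m_td_t/n}+d_t/n)$. Since $g=[g]_M+\sum_{t\in\mathcal T}([g]_{2t}-[g]_t)$ and $\sum_ttd_t\le\Gamma$, we obtain \eqref{layers}.

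There are at most $C\log(2R)$ levels $t\le R$, and each has $td_t\le sR^\gamma\log n$. For $t>R$ the numbers $td_t=sR(R/t)^{\zeta/2}\log n$ decrease geometrically. This gives \eqref{Gamma}.
\end{proof}

\subsection{Proofs of the upper bounds in Section \ref{S2}}

Both proofs start from a target rate $\eta_0\le1$ with $\cD(\lambda)\le C\eta_0$ and $R_0:=\sqrt{\eta_0/\lambda}\ge1$. For a large $K\ge1$ we put
\[
\eta=K\eta_0,\qquad R=\sqrt KR_0.
\]
The class $\cG$ in \eqref{G} is then contained in $\{g_f:f\in B_R\}$, and it remains to verify \eqref{crit}. The constants $C$ do not depend on $K$.

\begin{proof}[Proof of Theorem \ref{Tmain}]
Here constants may depend on $s$. Let $\eta_0=n^{-\alpha}$. Since $\alpha\le r\beta/(1-r)\le\beta$, Theorem \ref{Tapp} gives $\cD(\lambda)\le C\eta_0$, and $R_0=n^{(\beta-\alpha)/2}\ge1$. Put $W=R_0^{2-\theta}\eta_0^\theta$. Comparing powers of $n$ shows that
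\begin{equation}\label{equiv}
\begin{aligned}
\alpha\le\alpha_1&\iff n\eta_0^2\ge R_0^\zeta W^{1-\zeta/2}\iff n(\eta_0/R_0)^q\ge1,\\
\alpha\le\alpha_2&\iff n\eta_0^2\ge R_0^\zeta W^\omega,\\
\alpha\le\alpha_3&\iff n\eta_0^2\ge R_0^\zeta R_0^\omega,
\end{aligned}
\end{equation}
where equality corresponds to equality. On $\cG$ we have $|g|\le B=CR$ and, by Assumption \ref{A3}, $Pg^2\le CR^{2-\theta}\eta^\theta$.

\emph{Case 1: $\alpha\le\alpha_1$.} Put $z=\eta/R=\sqrt K\eta_0/R_0$. Since $\eta_0/R_0\le1$, we have $nz^a\ge\sqrt K$ for all $a\in[1,q]$. Apply Lemma \ref{Lch} to $\cG/B$ with $\xi=\zeta$, $A=C$, $\hat m=m=1$ and $v=Cz^\theta$. The left side of \eqref{crit} is then at most
\[
C\eta\Bigl(\frac1{\sqrt{nz^q}}+\frac1{nz^{1+\theta\zeta/2}}+\sqrt{\frac\ell{nz^{2-\theta}}}+\frac\ell{nz}\Bigr)
\le C\eta\bigl(\sqrt\ell K^{-1/4}+\ell K^{-1/2}\bigr).
\]
So \eqref{crit} holds for $K=C'\ell^2$ with $C'$ large.

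\emph{Case 2: $\alpha>\alpha_1$.} Then $\alpha\le\max\{\alpha_2,\alpha_3\}$. With $V=\min\{W,R_0\}$ this means $n\eta_0^2\ge R_0^\zeta V^\omega$. If $W\le1$, then $V^\omega\ge W^{1-\zeta/2}$ and we would be in Case 1. So $1\le V\le R_0$. Also $V\ge R_0\eta_0$. It follows that
\begin{equation}\label{c2}
n\eta_0^2\ge R_0^\zeta V^\omega\ge\max\{R_0^\zeta,V\},\qquad n\eta_0\ge R_0^\gamma.
\end{equation}
Since $L\ge0$, every $g\in\cG$ satisfies $g\ge-M$, where $M=1+|L|_0+|L|_1\|f^*\|_{L_\infty(P_\cX)}$. Hence $P|g|\le\eta+2M\le CK$ and $Pg^2\le CKR$. Together with Assumption \ref{A3}, this gives $Pg^2\le\sigma^2=CK^{3/2}V$. By \eqref{c2},
\begin{equation}\label{conf}
\sigma\sqrt{\ell/n}+B\ell/n\le C\eta\bigl(\sqrt\ell K^{-1/4}+\ell K^{-1/2}\bigr).
\end{equation}

We now bound the three terms in \eqref{layers}. Lemma \ref{Lch}, with $\xi=\zeta$, $A=CR^\zeta$ and $\hat m=m=v=1$, gives
\[
\cS([\cG]_M)\le C\bigl(\sqrt{R^\zeta/n}+R^\zeta/n\bigr)\le CK^{\zeta/2}\eta_0.
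\]
By Markov's inequality and $1-\omega\le\zeta$, every $t\ge1$ satisfies
\[
t^2m_t\le C\min\{Kt,K^{3/2}V\}\le C(Kt)^{1-\omega}(K^{3/2}V)^\omega\le CK^{1+\omega/2}t^\zeta V^\omega.
\]
So $t^2m_td_t/n\le CK^{1+\gamma/2}\eta_0^2\log n$, and there are at most $C\log(2R)$ levels. Finally, $\Gamma/n\le CK^{\gamma/2}\eta_0\log n\log^2(2R)$ by \eqref{Gamma} and \eqref{c2}. Altogether,
\[
\cS(\cG)\le C\eta K^{-(2-\gamma)/4}\log^3(Kn).
\]
With \eqref{conf}, this proves \eqref{crit} for $K=C'\ell^2(\log n)^{16/(2-\gamma)}$ with $C'$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tq}]
Now constants do not depend on $s$. Theorem \ref{Tapp} gives $\cD(\lambda)\le C\eta_0$. We have $R_0=s^{\rho+1/2}\eta_0^{-\rho}\ge1$, and \eqref{eta0} gives
\begin{equation}\label{qc}
sR_0^\zeta\le n\eta_0^{q_p},\qquad sR_0^\gamma(\log n)^3\le n\eta_0.
\end{equation}
In particular $R_0\le n$ and $\eta_0\ge1/n$.

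Let $\Delta=f-f^*$. Where $\Delta(x)\ge0$,
\[
\E[g_f|x]=\int_0^{\Delta(x)}\bigl(Q_x((-\infty,f^*(x)+u])-\tau\bigr)du.
\]
Where $\Delta(x)<0$, the symmetric formula holds. The two conditions on $Q_x$ therefore give
\begin{equation}\label{growth}
\E[g_f|x]\ge\tfrac12b\min\{\Delta^2,|\Delta|\},\qquad\E[g_f|x]\ge c_0(|\Delta|-M_0).
\end{equation}
Take $M=\max\{1,4M_0\}$. For $g_f\in\cG$ we have $|g_f|\le|\Delta|$ and
\begin{equation}\label{mom}
P\bigl(b\min\{\Delta^2,1\}\bigr)\le2\eta,\qquad P\bigl(|\Delta|\one\{|\Delta|>M/2\}\bigr)\le2\eta/c_0.
\end{equation}

\emph{Large values.} By \eqref{mom}, $m_t\le C\eta/t$. By \eqref{Gamma} and \eqref{qc}, $\Gamma/n\le CK^{\gamma/2}\log^2(2K)\eta_0$. So the last two terms in \eqref{layers} are at most
\begin{equation}\label{q1}
C\bigl(\sqrt{\eta\Gamma/n}+\Gamma/n\bigr)\le C\eta K^{-(2-\gamma)/4}\log^2(2K).
\end{equation}

\emph{Bounded part.} Let $p<\infty$, and let $J\ge0$ be the smallest integer with $2^{-J(p+1)}\le\eta_0$. Split $\cX$ into the sets $E_i=\{2^{-i-1}<b\le2^{-i}\}$, $0\le i<J$, and $E_J=\{b\le2^{-J}\}$. Markov's inequality gives $P_\cX(E_i)\le C2^{-ip}$. The functions $u=[g]_M\one_{E_i}/M$, $g\in\cG$, satisfy $Pu^2\le C2^i\eta$. For $i<J$ this follows from \eqref{mom}, and for $i=J$ from $2^{-Jp}\le2^J\eta_0$.

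Apply Theorem \ref{Tcov} to the sample points that fall into $E_i$. It shows that these functions satisfy the hypotheses of Lemma \ref{Lch} with
\[
\xi=\zeta,\quad A=CsR^\zeta,\quad\hat m=P_n(E_i),\quad m=C2^{-ip},\quad v=C\eta2^{i(p+1)}.
\]
Summing over $i$ and using \eqref{qc}, we obtain
\[
\cS([\cG]_M)\le C\sqrt K\,\eta_0^{q_p/2+1/2-\zeta/4}\sum_{i=0}^J2^{i(2-(p+1)\zeta)/4}+C\eta_0^{q_p-\zeta/2}.
\]
The sum is at most $C$ if $(p+1)\zeta>2$. It is at most $C\eta_0^{\zeta/4-1/(2p+2)}$ if $(p+1)\zeta<2$. In both cases the definition of $q_p$ gives
\begin{equation}\label{q2}
\cS([\cG]_M)\le C\sqrt K\eta_0=C\eta K^{-1/2}.
\end{equation}
If $(p+1)\zeta=2$, there is an extra factor $J+1\le C\log n$. If $p=\infty$, one application of Lemma \ref{Lch} with $\hat m=m=1$ and $v=C\eta$ gives \eqref{q2}.

\emph{Confidence terms.} Put $\theta=1-1/(p+1)$ and $B=C_0\sqrt sR$. H\"older's inequality and \eqref{mom} give $P\min\{\Delta^2,1\}\le C\eta^\theta$. Hence $Pg^2\le\sigma^2=C(\eta^\theta+B\eta)$. By \eqref{qc} and $2-\theta\le q_p$, we have $n\eta_0^{2-\theta}\ge1$ and $B/n\le C\sqrt K\eta_0$. So \eqref{conf} holds here too.

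By \eqref{conf}, \eqref{q1} and \eqref{q2}, condition \eqref{crit} holds for $K=C'\ell^2$ with $C'$ large. In the boundary case we take $K=C'\ell^2(\log n)^2$.
\end{proof}

\subsection{Proofs of the lower bounds in Section \ref{S2}}

\begin{proof}[Proof of Theorem \ref{Tlow}]
It suffices to treat $s=1$, since we can add components with $k_j=0$ and $\cF_j=\{0\}$. We use the loss $L(x,y,t)=(y-t)_+$ on a countable discrete space, and $y\in[0,1]$ will be a function of $x$. The space consists of points $\mathsf O_1,\mathsf O_2,\dots$ and, if $\beta\ge\beta_*$, a sequence of finite blocks. The points $\mathsf O_i$ cause a bias when $\lambda$ is large. The blocks cause overfitting when $\lambda$ is small. The space $H$ is the orthogonal sum of the spaces on these pieces, so the SVM problem splits over the pieces.

\emph{Step 1: construction.} There is one block for each $n=2^{2^j}$, $j\ge5$. For this block put
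\[
w=2^{-j},\quad\eta=n^{-\alpha},\quad R=n^{(\beta-\alpha)/2}\ge1,\quad W=R^{2-\theta}\eta^\theta.
\]
Since $\beta\ge\beta_*$, we have $\alpha=\max_i\alpha_i$. By \eqref{equiv}, $n\eta^2=R^\zeta\min\{W^{1-\zeta/2},W^\omega,R^\omega\}$. Define
\[
t=\begin{cases}\sqrt W,&W\le1,\\ \min\{W,R\},&W>1,\ \zeta<1,\\ 1,&W>1,\ \zeta\ge1,\end{cases}
\]
and put $\pi=\min\{1,1/t\}$, $v=\pi t^2$ and $d=\lfloor(R/t)^\zeta\rfloor$. In each case $v(R/t)^\zeta=n\eta^2$, and
\begin{equation}\label{par}
\sqrt\eta\le t\le R,\qquad\eta\le v\le W,\qquad n\eta^2/2\le vd\le n\eta^2.
\end{equation}
The functions on the block are indexed by $(u,a)\in\R\times\R^d$ and have squared norm $w^{-2/\zeta}R^2(u^2+\frac1d\sum_ia_i^2)$. The points of the block are as follows, where $i=1,\dots,d$.
\[
\begin{array}{c|ccc}
\text{point}&\text{probability}&y&\text{value of }f\\ \hline
\star&w\eta/R&0&-Ru\\
\mathsf A_i&w\pi/d&1&-ta_i\\
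\mathsf B_i&w/d&1&\pi ta_i\\
\mathsf C_i^\pm&w/d\ \text{each}&0&t(u\pm a_i)
\end{array}
\]
The blocks have total mass at most $\sum5w<1$. The remaining mass goes to the points $\mathsf O_i$, with probabilities $\mu_i$ proportional to $i^{-2}$. We set $k(\mathsf O_i,\mathsf O_i)=2^{-i}$, and the output at $\mathsf O_i$ is $o_i=(\mu_i2^{-i})^r$. Let $f^*(\mathsf O_i)=o_i$, let $f^*=0$ on the blocks, and let $\cF=H+\R f^*$.

\emph{Step 2: the assumptions.} We have $g_f(\mathsf A_i)\ge ta_i$ and $g_f(\mathsf B_i)\ge-\pi ta_i$. So each pair $\mathsf A_i,\mathsf B_i$ contributes a nonnegative amount to $Pg_f$. At all other points $g_f\ge0$. Thus $f^*$ minimizes the risk over $\cF$. Write $wE$ for the contribution of a block to $\cE(f)$, and let $e_i=(|a_i|-u)_+$. Since $|a_i|\le u_++e_i$ and $t\ge\eta$,
\begin{equation}\label{E}
E\ge\eta u_++\frac td\sum_ie_i\ge\frac\eta d\sum_i|a_i|.
\end{equation}
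Assumption \ref{A1} holds with $g^*$ the indicator of $\{\mathsf O_1,\mathsf O_2,\dots\}$.

A kernel of rank at most $d$ with diagonal at most $d(w/d)^{2/\zeta}$ satisfies
\[
\Lambda(\epsilon)\le d\log\bigl(1+(w/d)^{2/\zeta}\epsilon^{-2}\bigr)\le(2/\zeta)w\epsilon^{-\zeta}.
\]
The kernel of a block is a sum of two such kernels. The one for $u$ has rank $1$ and diagonal at most $w^{2/\zeta}$. The one for $a$ has rank $d$ and diagonal at most $w^{2/\zeta}dt^2/R^2\le d(w/d)^{2/\zeta}$. The kernel at $\mathsf O_i$ is of the same kind, with rank $1$ and with $2^{-i\zeta/2}$ in place of $w$. By \eqref{sub}, $\Lambda_k(\epsilon)\le C\epsilon^{-\zeta}$. Since $k$ is bounded, Lemma \ref{Ldet} gives Assumption \ref{A2}.

For Assumption \ref{A3} let $F=\|f\|_\infty$. Then $R|u|\le F$ and $te_i\le F$ in every block. By \eqref{par} and \eqref{E}, the points $\mathsf A_i,\mathsf B_i$ of a block contribute to $Pg_f^2$ at most
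\[
\frac{2wv}d\sum_ia_i^2\le4w\Bigl((Ru_+)^{2-\theta}(\eta u_+)^\theta+\frac{t^2}d\sum_ie_i^2\Bigr)\le4w\bigl(F^{2-\theta}E^\theta+FE\bigr).
\]
At all other points $0\le g_f\le1+F$, so together they contribute at most $(1+F)\cE(f)$. We sum over the blocks, using Jensen's inequality with $\sum w\le1$, and the bound $\cE(f)\le1+F$. This gives Assumption \ref{A3} with $c_\theta=9$.

\emph{Step 3: $\lambda\ge n^{-\beta}$.} The value $\hat f_\lambda(\mathsf O_i)$ minimizes $z\mapsto P_n(\mathsf O_i)(o_i-z)_++\lambda2^iz^2$. So it is at most $2^{-i}n^\beta/2$. Take the smallest $i$ with $2^{-i}n^\beta\le o_i$. Then $i\le C\log n$ and $2^{i(1-r)}\le Cn^\beta(\log n)^{2r}$. For large $n$ and every sample we obtain
\[
\cE(\hat f_\lambda)\ge\mu_io_i/2\ge n^{-r\beta/(1-r)}(\log n)^{-C}.
\]
If $\beta\le\beta_*$, the exponent $r\beta/(1-r)$ equals $\alpha$.

\emph{Step 4: $\lambda\le n^{-\beta}$, where $\beta\ge\beta_*$.} Let $n=2^{2^j}$ be large and consider its block. The variables $Z_i=t(P_n(\mathsf A_i)-\pi P_n(\mathsf B_i))$ are centered, with variance $\varsigma^2=wv(1+\pi)/(dn)$. By \eqref{par}, $d\le n$ and $d\varsigma\ge\eta\sqrt{w/2}$. Each $Z_i$ is a sum of $n$ independent centered terms bounded by $t/n$, and \eqref{par} gives
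\[
\frac t{n\varsigma}\le\frac tv\,\eta\sqrt{2/w}\le\sqrt{2\eta/w}.
\]
The right side tends to zero like a power of $n$. Hence $\E Z_i^4\le4\varsigma^4$. By H\"older's inequality, $\E(Z_i)_-=\frac12\E|Z_i|\ge\varsigma/4$.

The sum $S=\sum_i(Z_i)_-$ thus has $\E S\ge d\varsigma/4$ and $\E S^2\le d^2\varsigma^2$. By the Paley--Zygmund inequality, $S\ge d\varsigma/8$ with probability at least $1/64$. By Bernstein's inequality, $\max_i|Z_i|\le\varsigma\log n$ with probability tending to one. Since $w\eta=o(d\varsigma)$, Markov's inequality gives $RP_n(\star)\le d\varsigma/16$ with probability tending to one. For large $n$, all three events hold with probability at least $1/100$.

On this event take $u=u_0=w^{1+2/\zeta}$ and $a_i=u_0\one\{Z_i<0\}$. At this function, the part of the SVM objective that belongs to the block is at most
\[
u_0\bigl(-S+RP_n(\star)+2w\eta\bigr)\le-u_0d\varsigma/32.
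\]
At every $(u,a)$ the same part is at least $\sum_ia_iZ_i\ge-\varsigma\log n\sum_i|a_i|$. So the coefficients $\hat a$ of the SVM satisfy $\frac1d\sum_i|\hat a_i|\ge u_0/(32\log n)$. By \eqref{E} and $w=1/\log_2n$,
\[
\cE(\hat f_\lambda)\ge\frac{w\eta u_0}{32\log n}\ge n^{-\alpha}(\log n)^{-C}.
\]
The event does not depend on $\lambda$. For $\beta=\beta_*$, Steps 3 and 4 together cover all $\lambda>0$.
\end{proof}

For Theorem \ref{Tqlow} we need inputs on which an additive function with bounded components can take arbitrary values of size $\sqrt s$. They come from a well-known form of Kashin's theorem \cite{Kashin}, whose short proof we include.

\begin{lemma}\label{LK}
Let $m\ge1$ and $N=\max\{1,\lfloor m/256\rfloor\}$. There are $h_1,\dots,h_N\in\{\pm1\}^m$ such that every vector in $[-\sqrt m,\sqrt m]^N$ equals $(\langle w,h_l\rangle)_{l=1}^N$ for some $w\in[-1,1]^m$.
\end{lemma}

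\begin{proof}
The case $N=1$ is clear. Otherwise let $Y_1,\dots,Y_m$ be independent and uniform on $\{\pm1\}^N$. For unit vectors $u$, Khintchine's inequality gives $\E|\langle u,Y_j\rangle|\ge\frac12$. Symmetrization and contraction give
\[
\E\sup_{|u|=1}\Bigl|\sum_j\bigl(|\langle u,Y_j\rangle|-\E|\langle u,Y_j\rangle|\bigr)\Bigr|\le4\sqrt{mN}\le m/4.
\]
So for some realization, the convex set $\{\sum_jw_jY_j:w\in[-1,1]^m\}$ has support function at least $m/4$ on the unit sphere. It then contains the Euclidean ball of radius $m/4$, and hence the cube. Put $h_{lj}=(Y_j)_l$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tqlow}]
There is $c_1\in(0,1]$ with the following interpolation property. For every $d\ge1$, any values bounded by $c_1d^{-1/\zeta}$ on the grid $\{i/(2d):0\le i\le2d\}$ are taken by a function in the unit ball of $H_j$. To see this, use disjoint translates of one rescaled smooth bump. The Sobolev norm of order $h$ of their combination is at most $Cd^h$ times the largest absolute value. This is clear for integer $h$ and follows for other $h$ by interpolation.

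For $0<b\le b_0$ and $|t|\le1$, let $Q_{b,t}$ have density $b$ on $(-3,3)$, mass $\tau-b(3+t)$ at $-3$, and mass $1-\tau-b(3-t)$ at $3$. Its $\tau$-quantile is $t$, and it is of type $2$ with constant $b$. Both atoms have mass at least $4b_0$. Comparison with the $\chi^2$-divergence therefore gives $\mathrm{KL}(Q_{b,t},Q_{b,-t})\le Cb^2t^2$.

\emph{The first term.} Let $\varepsilon=\min\{1,s^{1+\zeta/2}/n\}$. For $0<t\le c_1$ put $d=\lfloor(c_1\sqrt s/t)^\zeta\rfloor$. Take $h_l$ from Lemma \ref{LK} with $m=s$. For $i\le d$ and $l\le N$, define $x^{il}\in[0,1]^s$ by $x^{il}_j=\frac12+h_{lj}\frac i{2d}$. These are $Nd\ge cs^{1+\zeta/2}t^{-\zeta}$ distinct points.

Let $\sigma\in\{\pm1\}^{d\times N}$. Since $t\le c_1d^{-1/\zeta}\sqrt s$, Lemma \ref{LK} gives $w^i\in[-1,1]^s$ with $c_1d^{-1/\zeta}\langle w^i,h_l\rangle=t\sigma_{il}$ for all $l$. Choose $f_j^*$ in the unit ball of $H_j$ with $f_j^*(\frac12)=0$ and $f_j^*(\frac12\pm\frac i{2d})=\pm c_1d^{-1/\zeta}w^i_j$. Then $f^*(x^{il})=t\sigma_{il}$.

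For $0<\mu\le1$ put $b=b_0\mu^{1/p}$. Let $P_\sigma$ give mass $\mu/(Nd)$ to $x^{il}$, with conditional law $Q_{b,t\sigma_{il}}$. Let it give mass $1-\mu$ to $(\frac12,\dots,\frac12)$, with conditional law $Q_{b_0,0}$. Then $P_\sigma\in\mathcal P_s$. If $\sigma$ and $\sigma'$ differ in one entry, then
\[
\mathrm{KL}(P_\sigma^n,P_{\sigma'}^n)\le\frac{Cn\mu b^2t^2}{Nd}\le\frac{C\mu b^2t^{2+\zeta}}\varepsilon.
\]
Suppose that the right side is bounded by a constant. We use Assouad's method, with $\sigma$ uniform. Any test between two laws at divergence $\mathrm{KL}$ has average error at least $\frac14e^{-\mathrm{KL}}$ \cite[Ch.~2]{Tsy}. So, for any estimator, $\sigma_{il}\hat f(x^{il})\le0$ with probability at least $c$. By \eqref{growth}, the average expected excess risk is at least $c\mu bt^2$.

The choice $\mu=1$, $t=c_1\varepsilon^{1/(2+\zeta)}$ gives $c\varepsilon^{2/(2+\zeta)}$. For $p<\infty$, the choice $\mu=\varepsilon^{p/(p+2)}$, $t=c_1$ gives $c\varepsilon^{(p+1)/(p+2)}$. This proves the lower bound $c\varepsilon^{1/q_p}$ for all estimators.

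\emph{The second term.} For $s<1024$ it is covered by the first term, so let $s\ge1024$. Apply Lemma \ref{LK} with $m=\lfloor s/2\rfloor$, so that $N\ge2$. Put $D=\lfloor\sqrt m\rfloor$ and $N'=\min\{N-1,n\}$. For $v\in\{0,1\}^D$ and $l\le N$, let $(v,l)$ be the point whose first $D$ coordinates are $v$, whose next $m$ coordinates are $(1+h_{lj})/2$, and whose other coordinates are $0$. Let $e_1,\dots,e_D$ be the unit vectors and $\one=\sum_je_j$.

Let $\sigma\in\{0,1\}^{N'}$. By Lemma \ref{LK} and interpolation on $\{0,1\}$, there is an additive function $f_\sigma$, with components in the unit balls, such that
\[
f_\sigma(v,N)=c_1\sum_jv_j,\qquad f_\sigma(v,l)=c_1\Bigl(\sum_jv_j-D\sigma_l\Bigr)\quad(l\le N').
\]
Let $P_\sigma$ give mass $1/(2n)$ to each point $(\sigma_l\one,l)$, $l\le N'$, and mass $1/(4D)$ to each point $(e_j,N)$. The remaining mass, which is at least $\frac14$, goes to $(0,N)$. The conditional law at $x$ is $Q_{b_0,f_\sigma(x)}$. On the support, $f_\sigma$ takes only the values $0$ and $c_1$. So $P_\sigma\in\mathcal P_s$.

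Let $\sigma$ be uniform, and let $\hat f$ be additive. By additivity, the number
\[
U=\sum_{j=1}^D\bigl(\hat f(e_j,N)-\hat f(0,N)\bigr)
\]
equals $\hat f(\one,l)-\hat f(0,l)$ for every $l$. Condition on the sample. Let $N_0$ be the number of indices $l\le N'$ that do not occur in it. For these indices, $\sigma_l$ is still uniform.

Suppose first that $U\le c_1D/2$. Then $\Delta=\hat f-f_\sigma$ satisfies $\sum_j|\Delta(e_j,N)|+D|\Delta(0,N)|\ge c_1D/2$, so $P_\sigma|\Delta|\ge c_1/8$. We use \eqref{growth} and the inequality $\min\{\Delta^2,|\Delta|\}\ge\epsilon|\Delta|-\epsilon^2$ with $\epsilon=c_1/16$. They give $\cE(\hat f)\ge c$.

Suppose now that $U>c_1D/2$. Then for each $l$, one of $|\hat f(0,l)|$ and $|\hat f(\one,l)|$ is at least $c_1D/4$. If $l$ does not occur in the sample, that point lies in the support with conditional probability $\frac12$, and in that case $f_\sigma$ vanishes there. By \eqref{growth}, the conditional expectation of $\cE(\hat f)$ is at least $cDN_0/n$.

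In both cases the conditional expectation is at least $c(N_0/N')\min\{1,DN'/n\}$. We have $\E N_0/N'=(1-\frac1{2n})^n\ge\frac12$ and $\min\{1,DN'/n\}\ge c\min\{1,s^{3/2}/n\}$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Example \ref{ex}]
The Gaussian RKHS embeds continuously into $W^1[0,1]$, so Assumption \ref{A2} holds with $\zeta=1$. The first assertion follows from Theorem \ref{Tq} and \eqref{half} with $p=\infty$. The proof of the second term in Theorem \ref{Tqlow} used only interpolation on $\{0,1\}$. The Gaussian kernel allows this because it is strictly positive definite. This gives the second assertion.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ACL} P. Alquier, V. Cottet, and G. Lecu\'e, Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions, {\it Ann. Statist.} {\bf 47} (2019), 2117--2144.
\bibitem{Bartlett} P. L. Bartlett, The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network, {\it IEEE Trans. Inform. Theory} {\bf 44} (1998), 525--536.
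\bibitem{Bousquet} O. Bousquet, A Bennett concentration inequality and its application to suprema of empirical processes, {\it C. R. Math. Acad. Sci. Paris} {\bf 334} (2002), 495--500.
\bibitem{Chinot} G. Chinot, Robust learning and complexity dependent bounds for regularized problems, arXiv:1902.02238.
\bibitem{CH} A. Christmann and R. Hable, Consistency of support vector machines using additive kernels for additive models, {\it Comput. Statist. Data Anal.} {\bf 56} (2012), 854--873.
\bibitem{CZ} A. Christmann and D.-X. Zhou, Learning rates for the risk of kernel-based quantile regression estimators in additive models, {\it Anal. Appl.} {\bf 14} (2016). Theorem numbers refer to arXiv:1405.3379.
\bibitem{ET} D. Edmunds and H. Triebel, Function Spaces, Entropy Numbers, Differential Operators, Cambridge University Press, 1996.
\bibitem{FGL} B. Ferrere, F. Gamboa, and J.-M. Loubes, Minimax additive regression under unknown dependent designs, arXiv:2609.39212.
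\bibitem{GK} E. Gin\'e and V. Koltchinskii, Concentration inequalities and asymptotic results for ratio type empirical processes, {\it Ann. Probab.} {\bf 34} (2006), 1143--1216.
\bibitem{Kashin} B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, {\it Izv. Akad. Nauk SSSR Ser. Mat.} {\bf 41} (1977), 334--351.
\bibitem{KW} J. Kiefer and J. Wolfowitz, The equivalence of two extremum problems, {\it Canad. J. Math.} {\bf 12} (1960), 363--366.
\bibitem{KL} J. Kuelbs and W. V. Li, Metric entropy and the small ball problem for Gaussian measures, {\it J. Funct. Anal.} {\bf 116} (1993), 133--157.
\bibitem{LT} M. Ledoux and M. Talagrand, Probability in Banach Spaces, Springer, 1991.
\bibitem{Lv} S. Lv, H. Lin, H. Lian, and J. Huang, Oracle inequalities for sparse additive quantile regression in reproducing kernel Hilbert space, {\it Ann. Statist.} {\bf 46} (2018), 781--813.
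\bibitem{RWY} G. Raskutti, M. J. Wainwright, and B. Yu, Minimax-optimal rates for sparse additive models over kernel classes via convex programming, {\it J. Mach. Learn. Res.} {\bf 13} (2012), 389--427.
\bibitem{SLS} M. Sch\"olpple, F. Liu, and I. Steinwart, Self-regularized learning methods, arXiv:2603.17160.
\bibitem{Shamir} O. Shamir, The sample complexity of learning linear predictors with the squared loss, {\it J. Mach. Learn. Res.} {\bf 16} (2015), 3475--3486.
\bibitem{SZ} S. Smale and D.-X. Zhou, Shannon sampling II. Connections to learning theory, {\it Appl. Comput. Harmon. Anal.} {\bf 19} (2005), 285--302.
\bibitem{SCbook} I. Steinwart and A. Christmann, Support Vector Machines, Springer, 2008.
\bibitem{SC2} I. Steinwart and A. Christmann, Estimating conditional quantiles with the help of the pinball loss, {\it Bernoulli} {\bf 17} (2011), 211--225.
\bibitem{SHS} I. Steinwart, D. Hush, and C. Scovel, A new concentration result for regularized risk minimizers, in: High Dimensional Probability, {\it IMS Lecture Notes Monogr. Ser.} {\bf 51} (2006), 260--275.
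\bibitem{Stone} C. J. Stone, Additive regression and other nonparametric models, {\it Ann. Statist.} {\bf 13} (1985), 689--705.
\bibitem{Suzuki} T. Suzuki, Fast learning rate of non-sparse multiple kernel learning and optimal regularization strategies, arXiv:1111.3781.
\bibitem{Tsy} A. B. Tsybakov, Introduction to Nonparametric Estimation, Springer, 2009.
\bibitem{VZ} T. Va\v skevi\v cius and N. Zhivotovskiy, Suboptimality of constrained least squares and improvements via non-linear predictors, arXiv:2009.09304.
\bibitem{Zhou} D.-X. Zhou, Capacity of reproducing kernel spaces in learning theory, {\it IEEE Trans. Inform. Theory} {\bf 49} (2003), 1743--1752.
\end{thebibliography}
\end{document}
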